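# The Price of Unknown Pull Times in Asynchronous Multi-Agent Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider $M$ agents that face the same $K$-armed stochastic bandit and pull arms at irregular times that nobody knows in advance. A message between two agents costs their distance in a given metric. We ask how much larger regret plus communication cost must be than under the best protocol customized to the pull times. For every fixed $K$, the worst-case answer is a factor of $(\log M)^{2+o(1)}$. We design Escalating Demand Communication (EDC), a protocol that is within $O(\log^2M\log\log M)$ of the customized minimax optimum on every network and every schedule. We also prove a gap-dependent version of this guarantee. Conversely, we construct networks on which every protocol loses a factor of $\Omega((\log M/\log\log M)^2)$, even with a common clock, shared randomness and messages of unlimited length.

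## 1 INTRODUCTION

Learners that could share data seldom control when their data arrive. An advertising server acts when a user appears, a clinic when a patient enrolls, and a sensor when an event wakes it. Sharing also has very different prices across such a system. It may be nearly free within one site and expensive between sites. Whether two agents should exchange observations therefore depends on how far apart they are and on how active they and their neighbors will be.

Chen et al. (2023) study multi-agent multi-armed bandits (MAMAB) with unknown, irregular pull times. They note that one would like to customize the communication of each pair of agents to their pull rates, and that the agents lack the knowledge to do so. Their On-Demand Communication (ODC) protocol adapts to the observed rates instead. It attains logarithmic regret with $O(\sum_{j,j'}\min\{N_j,N_{j'}\})$ messages, where $N_j$ is the number of pulls of agent $j$.

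That guarantee compares favorably with broadcasting every reward, but it leaves the motivating question open: *how close can on-demand communication come to communication customized to the pull times?*

A customized protocol is a strong competitor. It can appoint a fast agent to explore, route messages through idle agents, and signal by staying silent. It can also let an early agent measure the gaps, and then contact only those parts of the network where gaps of that size matter. An agent that does not know the schedule cannot even tell which of its neighbors are worth contacting.

**Contributions.** We determine the loss up to $\log\log M$ factors for every fixed $K$.

- We propose EDC and combine it with two sampling rules. IGW-EDC is within $O(\sqrt{\log K}\,\log^2M\log\log M)$ of the customized minimax optimum. This factor does not depend on the horizon, the speeds or the message prices. AAE-EDC has a polylogarithmic guarantee on each class of instances with bounded $\sum_i1/\Delta_i$.
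- We prove that a factor of $\Omega((\log M/\log\log M)^2)$ is unavoidable. This is nearly the square of the competitive ratio of the online Steiner tree problem. One logarithm comes from not knowing where the other active agents are. The other comes from having to communicate before knowing the size of the gaps.

**Prior Work.** The closest works are Chen et al. (2023) and X. Wang et al. (2025). The latter obtains horizon-independent message counts for asynchronous agents. For synchronous agents, Yang et al. (2023) attain order-optimal regret with $O(KM\log(1/\Delta))$ messages, where $\Delta$ is the smallest gap. Y. Wang et al. (2020) attain near-minimax regret with $O(M\log(MK))$ communication and prove an $\Omega(M)$ lower bound. These works give all links the same price. To our knowledge, no earlier work compares a bandit protocol, schedule by schedule and on arbitrary networks, with the best protocol for that schedule. Appendix A credits the techniques we use.

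## 2 ASYNCHRONOUS MULTI-AGENT BANDITS ON A NETWORK

There are agents $\mathcal A=\{1,\dots,M\}$ and $K\ge2$ Bernoulli arms with means $\mu(i)$. Let $i^*$ be an optimal arm and $\Delta_i=\mu(i^*)-\mu(i)$. We assume $M\ge4$ and write $\log$ for $\log_2$. A message from $x$ to $y$ costs $d(x,y)$, where $d$ is a known metric on $\mathcal A$, measured in units of regret. Equal prices give the message count of Chen et al. (2023).

A *schedule* $\sigma$ assigns each of finitely many time slots to one agent, and is fixed in advance. Let $N$ be its total number of pulls and $N_v$ the number made by a set $v\subseteq\mathcal A$. An agent learns that it is active only when its slot begins. Before and after each pull, the agents may exchange messages in numbered rounds. Delivery is reliable and idle agents can reply, as in Chen et al. (2023). Pulls are totally ordered, as in He et al. (2022).

A *protocol* specifies the actions of each agent as a function of a common clock, a shared random string, and the agent's history of activations, rewards and received messages. Messages may have any length. Let $R$ be the sum of the gaps of all pulled arms and $C$ the total price of all messages. Define

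$$J(\Pi,\sigma)=\sup_\mu\mathbb E[R+C],\qquad \mathrm{OPT}(\sigma)=\inf_\Pi J(\Pi,\sigma).$$

The infimum is taken after $\sigma$ is fixed, so it ranges over all customized protocols. Define $J_H$ and $\mathrm{OPT}_H$ in the same way, with $\mu$ restricted to instances that have a unique optimal arm and satisfy $\sum_{i\ne i^*}1/\Delta_i\le H$.

A protocol has *ratio* $\rho$ on $d$ if $J(\Pi,\sigma)\le\rho\,\mathrm{OPT}(\sigma)$ for every $\sigma$. The *price of unknown pull times*, $\rho(M,K)$, is the supremum over $M$-point metrics of the infimum of achievable ratios.

## 3 ALGORITHM DESIGN

We describe the communication protocol in §3.1 and the two sampling rules in §3.2 and §3.3.

### 3.1 EDC: Escalating Demand Communication Protocol

The agents use their shared string to draw a hierarchy of clusters.

**Fact 1** (Fakcharoenphol, Rao and Talwar, 2004). *Every $M$-point metric admits random partitions $(P_\ell)_{\ell\in\mathbb Z}$ such that $P_\ell$ refines $P_{\ell+1}$, clusters of $P_\ell$ have diameter at most $2^\ell$, and for all $x,y$,*

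$$\sum_\ell2^\ell\,\mathbb P(P_\ell\text{ separates }x\text{ and }y)\le\alpha\,d(x,y),\qquad\alpha=O(\log M).$$

Each agent passes through a sequence of *stages*, in each of which it samples arms from a fixed distribution, its *policy*. A stage has an index $k\ge0$, an accuracy $\varepsilon=2^{-k}$, and a sample target $n\ge1$ that is a power of two. Define $L$ by $2^L=n\varepsilon$. This is roughly the regret of collecting $n$ samples, so fetching them from farther away than $2^L$ is not worthwhile.

Let $h=\lceil\log M\rceil$. Each stage has its own forest. Its nodes at levels $\ell=L-h+1,\dots,L$ are the clusters of $P_\ell$. Its leaves, at level $L-h$, are the single agents. A node $v$ at level $\ell$ has weight $w_v=2^\ell$ and is hosted by one of its members. A message between $v$ and its parent thus costs at most $2w_v$.

Algorithm 1 opens a link after an expected regret comparable to its price has accumulated below it. An agent is *connected* if all non-root nodes on its path to the root are open.

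---

**Algorithm 1: One stage of EDC**

**Initialization.** All nodes are *uninformed*. Each non-root node $v$ at level $\ell$ is *closed* and has record $Z_v=\ell-1$. Each root has a counter equal to $0$.

1. **Decision making.** An active agent in this stage draws an integer *reach* $Z\le L$ with $\mathbb P(Z\ge\ell)=\min\{1,\varepsilon/2^\ell\}$ for all $\ell\le L$. It hands a *demand* with this reach to its leaf. A demand with $Z=L$ is a *call*. After the resulting messages are processed, the agent pulls from its policy if it is still in this stage. Otherwise it repeats this step in its new stage.

2. **Escalation.** An uninformed non-root node $v$ that receives a demand forwards it to its parent if $Z>Z_v$ or $Z=L$. In that case it sets $Z_v=Z$ and becomes *open*.

3. **Collection.** An uninformed root that receives a call decrements its counter if the counter is positive. Otherwise it queries all nodes joined to it through open nodes. The replies, merged on the way up, report the total weight $W$ of the queried nodes and all observations made in this stage by its connected agents.
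   - If there are at least $n$ observations, they form a *batch*. The root computes a new policy from the batch and becomes *informed*.
   - Otherwise the root sets its counter to $\lfloor W/2^L\rfloor$.

4. **Distribution.** An informed node sends the new policy once to each open child, including children that open later. The child becomes informed. An agent whose leaf is informed adopts the policy and moves to index $k+1$.

---

The records stop repeated demands from traveling far. The counter makes each collection wait until the previous one has been paid for by regret. Observations travel as per-arm counts and reward sums, so every message contains $O(K)$ numbers.

Below, $\hat\mu(i)$ is the empirical mean of arm $i$ in a batch, or $0$ if the arm is absent. Every agent starts at index $0$ with the uniform policy.

### 3.2 IGW-EDC: Inverse Gap Weighting with EDC

Let $\Lambda=8(1+\ln3K)$, and let $\kappa$ be the least power of two that is at least $64K\Lambda$. There is one stage for each index $k$, with $n=\kappa4^k$. Given a batch, let $\hat\imath$ maximize $\hat\mu$, and put $\hat\Delta_i=\hat\mu(\hat\imath)-\hat\mu(i)$. The new policy is

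$$p'(i)=\frac1{K(1+2\hat\Delta_i/\varepsilon)}\qquad(i\ne\hat\imath),$$

with the remaining probability on $\hat\imath$. This algorithm needs no information about $N$.

### 3.3 AAE-EDC: Active Arm Elimination with EDC

This algorithm takes an upper bound $\bar N\ge N$. Let $\lambda$ be the least power of two that is at least $2560\ln(K\bar N)$. A policy is uniform on a candidate set. An agent at index $k$ whose set has size in $(2^{a-1},2^a]$, with $a\ge1$, belongs to stage $(k,a)$. This stage has $n=\lambda2^a4^k$. An agent with a single candidate pulls it forever and issues no more demands.

A collection also returns the intersection $I$ of the candidate sets of the connected agents. The new candidate set is

$$\{i\in I:\hat\mu(i)\ge\max\nolimits_{i'\in I}\hat\mu(i')-\varepsilon/4\},$$

or an arbitrary single arm if $I$ is empty.

## 4 ANALYSIS OF REGRET AND COMMUNICATION COST

### 4.1 Upper Bounds

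**Theorem 1** (Cost under EDC). *For every metric $d$ and every schedule $\sigma$, the following hold with absolute implied constants.*

*(a) IGW-EDC satisfies*
$$J(\text{IGW-EDC},\sigma)\le O\big(\sqrt{\log K}\,\log^2M\,\log\log M\big)\cdot\mathrm{OPT}(\sigma).$$

*(b) If $N\le\bar N$, then simultaneously for all $H\ge8K$, AAE-EDC satisfies*
$$J_H(\text{AAE-EDC},\sigma)\le O\big(\log(K\bar N)\log K\,\log^2M\,\log\log M\big)\cdot\mathrm{OPT}_H(\sigma).$$

The proof is in Appendix B. Up to a factor of $O(\log\log M)$, a stage costs at most $\sum_v\min\{w_v,\varepsilon N_v\}$. Any protocol must either send a message into $v$ or let $v$ learn alone, which bounds this sum in terms of the optimum. Only $O(\log M)$ values of $L$ contribute significantly.

**Remark 1** (Separate budgets). Suppose a customized protocol has worst-case expected regret at most $R^*$ and communication cost at most $C^*$ on $\sigma$, with $R^*,C^*>0$. Run IGW-EDC with all prices multiplied by $R^*/C^*$, and let $\rho$ be the factor in Theorem 1(a). The expected regret is then at most $2\rho R^*$, and the expected communication cost at the original prices is at most $2\rho C^*$. The theorem therefore covers the whole trade-off curve of every schedule.

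**Remark 2** (Comparison with ODC). With unit prices and initial buffer threshold one, ODC has ratio at least $M-1$. A schedule with one pull has $\mathrm{OPT}\le1$, while ODC sends $M-1$ messages.

The same protocol also does well under the usual message count.

**Corollary 1.** *Run AAE-EDC with $P_\ell=\{\mathcal A\}$ for all $\ell$. Suppose that $N\le\bar N$ and $\Delta=\min_{i\ne i^*}\Delta_i>0$. The expected regret is $O(\sum_{i\ne i^*}\log(K\bar N)/\Delta_i)$, and the expected number of messages is $O(M\log\log M\cdot\log(2/\Delta))$.*

For comparison, the asynchronous bound for AAE-ODC is $O(M^2K\log N/\Delta^2)$ when all agents pull often.

### 4.2 Lower Bound

**Theorem 2** (Cost of any protocol). *Fix $K\ge2$. For all sufficiently large $M$, there is an $M$-point metric on which every protocol has ratio $\Omega\big(K^{-1}(\log M/\log\log M)^2\big)$.*

**Corollary 2.** *For every fixed $K\ge2$, $\rho(M,K)=(\log M)^{2+o(1)}$.*

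**Remark 3** (The two logarithms). The construction in Appendix C has $g=\Theta(\log M/\log\log M)$ regions, each sensitive to gaps of a different size. An early agent can measure the gaps, so a customized protocol serves at most $K$ regions. Without the schedule, this agent cannot find the later agents, and they must ask for help in all $g$ regions. Moreover, they come in groups of $g$ around hidden centers. A customized protocol sends one long message per group, while on demand nearly every member pays for its own.

## 5 CONCLUSION AND FUTURE DIRECTION

On-demand communication comes within a polylogarithmic factor of customized communication on every network and every schedule. For a fixed number of arms, the optimal exponent of $\log M$ in the minimax comparison is two.

Our bounds differ by a factor of $(\log\log M)^3$. We do not claim that the dependence on $K$ or $\bar N$ is tight. The lower bound concerns worst-case networks, and the price may be smaller for equal prices or for trees. Message delays and reward-dependent schedules are outside our model.

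## A LITERATURE REVIEW

**Cooperation on graphs.** Madhushani and Leonard (2021) and Barnea et al. (2024) reduce communication among synchronous agents on a graph. In our problem, the protocol must discover which links are worth using at all.

**Online network design.** Imase and Waxman (1991) prove the logarithmic competitive ratio for online Steiner trees. Awerbuch and Azar (1997) apply random tree embeddings to network design. Opening a resource with probability proportional to an incurred cost is an idea used by Meyerson (2001). Our records track a maximum of geometric variables, in the spirit of Flajolet and Martin (1985). Alon et al. (1994) and Bhalgat et al. (2010) use high-girth graphs to prove lower bounds with a single logarithm for distributed and universal algorithms. Theorem 2 combines this device with a statistical argument across many scales.

**Sampling rules.** Inverse gap weighting is due to Abe and Long (1999), and Simchi-Levi and Xu (2022) analyze it in epochs. Arm elimination follows Even-Dar et al. (2006). Lemma 4 combines the argument of Auer et al. (2002b) with a reduction to an isolated learner, as in Y. Wang et al. (2020).

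## B PROOF OF THEOREM 1

For each pair of a slot and an index, draw in advance independent randomness for the reach, the arm choice and the reward. The course of a stage consists of who pulls in it, when messages are sent, and which pulls form each batch. It is determined by the hierarchy, the stages of smaller index, and its own reaches. In particular, it does not depend on its own arms or rewards.

### B.1 Cost of one stage

Charge $2w_v$ for each message between $v$ and its parent. Put

$$s_v=\min\{w_v,\varepsilon N_v\},\qquad S=\sum_vs_v,\qquad q=\lceil\log h\rceil.$$

**Lemma 1.** *Condition on any nested partitions and on all stages of smaller index. Let $B$ be $\varepsilon$ times the expected number of pulls in the stage. Then $B\le2S$, and the expected charge of the stage is at most $(2q+24)S$.*

*Proof.* Policies travel only downward, so all descendants of an uninformed node are uninformed. By induction on the demands, the record of an uninformed non-root node $v$ at level $\ell$ is the maximum of $\ell-1$ and all reaches drawn in $v$. Indeed, a reach exceeding this record also exceeds every record below $v$, and so arrives at $v$.

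Hence $v$ opens at the first demand in $v$ with reach at least $\ell$. At most $N_v$ demands are drawn in $v$, so $w_v\mathbb P(v\text{ opens})\le s_v$. Let $W^*$ be the total weight of all nodes that ever open, and let $S'$ be the sum of $s_v$ over non-root nodes. Then

$$\mathbb EW^*\le S'.\tag{1}$$

*Pulls of unconnected agents.* Each such pull is made below some closed node $v$. A demand in $v$ opens it with probability $p_v=\min\{1,\varepsilon/w_v\}$, and demands precede pulls. The expected number of pulls in $v$ while it is closed is therefore at most $\min\{N_v,1/p_v-1\}\le s_v/\varepsilon$. These pulls contribute at most $S'$ to $B$.

*Pulls of connected agents.* Fix a root $u$, and let $W_u^*$ be its part of $W^*$. If $N_u\le n$, these pulls contribute at most $\varepsilon N_u=s_u$.

Otherwise $s_u=2^L$. Any collection after the $n$-th connected pull succeeds, and the counter never exceeds $W_u^*/2^L$. So at most $1+W_u^*/2^L$ calls occur between that pull and the moment $u$ is informed, or the end of the run. Each demand is a call with probability $1/n$, regardless of the past. The expected number of demands in this period is thus at most $n(1+\mathbb EW_u^*/2^L)$. Once $u$ is informed, no connected agent remains in the stage. The contribution is at most $2s_u+\mathbb EW_u^*$.

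Summing and using (1) gives $B\le2S$.

*Live demands.* Say that a demand is *live for $v$* if it is drawn in $v$ while $v$ is uninformed, and is not the first demand drawn in $v$. The preceding demand in $v$ then left its agent in the stage, so it was followed by a pull. Therefore

$$\#\{\text{live demands for }v\}\le\#\{\text{pulls in }v\text{ in this stage}\}.\tag{2}$$

Whether a demand is live is determined before its reach is drawn.

*Distribution and collection.* Distribution is charged at most $2W^*$. A collection of weight $W$ is charged $4W$. The last collections at the roots are together charged at most $4W^*$. Every other collection is followed by at least $W/2^L$ calls that are live for its root, up to and including the call that starts the next collection. By (2), $2^L$ times the expected number of such calls is at most $B$. The expected charge of these two steps is at most $6S+4B$.

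*Escalation.* Fix a non-root node $v$ at level $\ell$, and let $\ell'=\max\{\ell,-k\}$. Every demand that $v$ forwards has reach at least $\ell'$. Forwarded reaches below $L$ strictly increase. So at most $q+1$ forwarded demands either have reach below $\min\{L,\ell'+q\}$ or are the first demand drawn in $v$. There are none unless $v$ opens. Over all nodes, these demands are charged at most $2(q+1)W^*$.

Every other demand forwarded by $v$ is live for $v$ and has $Z=L$ or $Z\ge\ell+q$. A demand has such a reach with probability at most $\varepsilon/2^L+\varepsilon/(2^\ell h)$. By (2), the expected charge at level $\ell$ is at most $2(2^{\ell-L}+1/h)B$. Over the $h$ non-root levels, this sums to at most $4B$.

The total is at most $(2q+8)S+8B\le(2q+24)S$. ∎

### B.2 Accuracy of the policies

Let $\mathcal F_k$ be generated by the hierarchy, all the randomness for reaches, and the arms and rewards at indices below $k$. The pulls in a batch of index $k$ and their policies are $\mathcal F_k$-measurable. Given $\mathcal F_k$, the observations from these pulls are independent. Let $\bar p$ be the average of their policies, and put

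$$Y=\max_i\ n\,\bar p(i)\,(\hat\mu(i)-\mu(i))^2.$$

**Lemma 2.** *For $y>0$, $\mathbb P(Y>y\mid\mathcal F_k)\le3Ke^{-y/8}$. Hence $\mathbb E[Y\mid\mathcal F_k]\le\Lambda$.*

*Proof.* Fix $i$ and let $m=n\bar p(i)$. The $i$-th term can exceed $y$ only if $m>y$. The number of pulls of $i$ in the batch is a sum of independent indicators with mean at least $m$. By the Chernoff bound, it is below $m/2$ with probability at most $e^{-m/8}\le e^{-y/8}$. If it is at least $m/2$, Hoeffding's inequality, conditioned on the arms, bounds the probability that the term exceeds $y$ by $2e^{-y}$. Take a union bound and integrate. ∎

**Lemma 3.** *(a) Under IGW-EDC, given the hierarchy and the reaches, each pull at index $k$ has expected regret at most $4\cdot2^{-k}$.*

*(b) Under AAE-EDC, there is an event $\mathcal E$ of probability at least $1-3(K\bar N)^{-4}$ on which every candidate set of index $k$ contains $i^*$ and only arms with $\Delta_i\le2^{-k}$.*

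*Proof.* (a) The conditioning fixes the course of all stages. We show by induction that each policy $p$ of index $k$ comes with a random variable $\xi\ge0$ such that, for $\varepsilon=2^{-k}$,

$$\mathbb E\xi\le2\varepsilon,\qquad\frac1{p(i)}\le\frac K\varepsilon(\xi+2\Delta_i)\ \ \text{for all }i,\qquad\sum_ip(i)\Delta_i\le2\xi.\tag{3}$$

For $k=0$, take $\xi=1$. Now consider a batch of index $k$. By convexity, $\bar p$ satisfies the middle inequality with the corresponding average $\bar\xi$, and $\mathbb E\bar\xi\le2\varepsilon$. Using $\sqrt{ab}\le4a+b/16$,

$$|\hat\mu(i)-\mu(i)|\le\sqrt{\frac{YK}{n\varepsilon}(\bar\xi+2\Delta_i)}\le\frac{\Delta_i}8+\omega,\qquad\omega=\frac{\bar\xi}{16}+\frac{4YK\varepsilon}\kappa.$$

Lemma 2 gives $\mathbb E\omega\le3\varepsilon/16$. The display also implies

$$\tfrac78\Delta_i-2\omega\le\hat\Delta_i\le\tfrac98\Delta_i+2\omega.$$

With $\varepsilon'=\varepsilon/2$, the new policy satisfies $1/p'(i)\le K(1+\hat\Delta_i/\varepsilon')$ for all $i$, and $\sum_ip'(i)\hat\Delta_i\le\varepsilon'$. Thus (3) holds at index $k+1$ with $\xi'=\varepsilon'+2\omega$.

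(b) Let $\mathcal E$ be the event that $Y\le\lambda/64$ in every batch. There are at most $N$ batches, so Lemma 2 gives

$$\mathbb P(\mathcal E^c)\le3KNe^{-\lambda/512}\le3(K\bar N)^{-4}.$$

An arm $i\in I$ has $n\bar p(i)\ge\lambda/\varepsilon^2$. On $\mathcal E$, its estimation error is therefore at most $\varepsilon/8$. Inductively $i^*\in I$. Hence $i^*$ survives, and every survivor has gap at most $\varepsilon/2$. ∎

### B.3 Cost of a customized protocol

Fix $2\le K'\le K$ and $0<\delta\le1/4$. Let $\nu_0$ give mean $1/2$ to the first $K'$ arms and mean $0$ to the rest. For $1\le i\le K'$, let $\nu_i$ be $\nu_0$ with the mean of arm $i$ raised by $\delta$.

**Lemma 4.** *Run any protocol on $\nu_i$, with $i$ uniform in $\{1,\dots,K'\}$. For $v\subseteq\mathcal A$, let $R_v$ be the expected regret of its members. Let $\pi_v$ be the probability that some member receives a message from outside $v$. Then*

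$$R_v\ge\Big(\frac14-\pi_v\Big)\min\Big\{\delta N_v,\frac{K'}{32\delta}\Big\}.$$

*Proof.* We may assume $N_v\ge1$ and $\pi_v<1/4$. Let $m=\min\{N_v,\lceil K'/(32\delta^2)\rceil\}$. Run the members of $v$ with the same randomness, but withhold all outside messages. This is a single-learner bandit algorithm.

Let $T_i$ count the pulls of arm $i$ among its first $m$ pulls. These choices depend on only $m-1$ rewards, and $\mathrm{kl}(\frac12,\frac12+\delta)\le4\delta^2$. The chain rule, Pinsker's inequality relative to $\nu_0$, and Jensen's inequality give

$$\frac1{K'}\sum_{i=1}^{K'}\mathbb E_{\nu_i}T_i\le\frac m{K'}+m\delta\sqrt{\frac{2(m-1)}{K'}}\le\frac{3m}4.$$

With probability at least $1-\pi_v$, the members of $v$ act identically in the real run. They therefore make at least $m(1/4-\pi_v)$ suboptimal pulls in expectation, each costing at least $\delta$. ∎

Write $\mathrm{OPT}_*$ for $\mathrm{OPT}(\sigma)$ in part (a) and for $\mathrm{OPT}_H(\sigma)$ in part (b). Call a stage *$\theta$-certified* if there are $K',\delta$ such that $\nu_1,\dots,\nu_{K'}$ belong to the relevant instance class and

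$$\varepsilon\le\theta\delta,\qquad2^L\le\frac{\theta K'}{32\delta}.\tag{4}$$

**Lemma 5.** *A $\theta$-certified stage with $\theta\ge1$ satisfies*

$$\min\{2^L,\varepsilon N\}\le4\theta\,\mathrm{OPT}_*,\qquad\mathbb ES=O(\theta\log M)\,\mathrm{OPT}_*,$$

*where the expectation is over the hierarchy of Fact 1.*

*Proof.* Fix any protocol and run it as in Lemma 4. Taking $v=\mathcal A$, for which $\pi_v=0$, and then the infimum over protocols gives the first claim.

For every node $v$,

$$s_v\le8\theta R_v+8w_v\pi_v.$$

If $\pi_v\ge1/8$, this follows from $s_v\le w_v$. Otherwise it follows from (4) and Lemma 4.

Let $m_{xy}$ be the expected number of messages from $x$ to $y$. Then $\pi_v\le\sum_{x\notin v,\,y\in v}m_{xy}$, so

$$\sum_{v\in P_\ell}s_v\le8\theta R_{\mathcal A}+8\sum_{x,y}m_{xy}\,2^\ell\,\mathbf 1\{P_\ell\text{ separates }x\text{ and }y\}.$$

The numbers $m_{xy}$ do not depend on our hierarchy. By Fact 1, the $h$ non-leaf levels contribute at most $8\theta hR_{\mathcal A}+8\alpha\sum_{x,y}m_{xy}d(x,y)$ to $\mathbb ES$. The leaves contribute at most $\min\{2^L,\varepsilon N\}$. Take the infimum over protocols. ∎

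### B.4 Proof of Theorem 1(a)

EDC has zero cost if $N=0$, so assume $N\ge1$. Every stage is $\theta$-certified with

$$\theta=\sqrt{32\kappa/K}=O(\sqrt{\log K}),\qquad K'=K,\qquad\delta=\varepsilon/\theta.$$

A non-initial stage can be entered only after some batch has at least a quarter of its sample target. Call a stage *feasible* if it is initial or has $n\le4N$. Only feasible stages are ever used.

Let $U=16\theta\,\mathrm{OPT}_*$. By Lemma 5, every feasible non-initial stage has $2^L\le U$. Every stage has $S\le2M2^L$, so the stages with $2^L\le U/M$ have total $S$ at most $4U$. At most $h$ values of $L$ satisfy $U/M<2^L\le U$. Apply Lemma 5 to these stages and to the initial one. This gives

$$\sum_{\text{feasible stages}}\mathbb ES=O(\theta\log^2M)\,\mathrm{OPT}_*.\tag{5}$$

By Lemmas 1 and 3(a), on every instance $\mathbb E[R+C]$ is at most $2q+32$ times this sum. ∎

### B.5 Proof of Theorem 1(b)

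Fix an instance in the class. On $\mathcal E$, each stage $(k,a)$ that is used satisfies

$$2^{a-1}\le\#\{i\ne i^*:\Delta_i\le\varepsilon\}\le\min\{K-1,H\varepsilon\}.\tag{6}$$

For a stage satisfying (6), take $K'=2^{a-1}+1$ and $\delta=\max\{\varepsilon/4,2^a/H\}$. Then $\delta\le1/4$, because $H\ge8K$, and $\varepsilon/4\le\delta\le2\varepsilon$. The sum of the inverse gaps of $\nu_i$ is at most $2^{a-1}/\delta+2K\le H$. Also $2^L=\lambda2^a/\varepsilon\le4\lambda K'/\delta$. The stage is therefore $128\lambda$-certified.

A batch of stage $(k,a)$ produces a set of size at most $2^a$, so again only feasible stages are used. Each value of $L$ occurs for at most $\lceil\log K\rceil$ stages. Thus (5) holds for the feasible stages satisfying (6), with an extra factor of $O(\log K)$. Lemmas 1 and 3(b) now give the claimed bound for $\mathbb E[(R+C)\mathbf 1_{\mathcal E}]$.

It remains to bound the cost on $\mathcal E^c$. Any run has $O(N^2)$ demands, since feasible indices are at most $N$. A demand triggers at most four messages on each open link. The open links lie on at most $N$ leaf-to-root paths, each of weight at most $2^L\le\max\{4N,2K\lambda\}$. So $R+C=O((K\bar N)^4)$ always, and $\mathcal E^c$ contributes $O(1)$. This is absorbed in the bound, because Lemma 4 with $K'=2$ and $\delta=1/4$ gives $\mathrm{OPT}_H\ge1/16$. ∎

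### B.6 Proof of Corollary 1

Lemmas 1–3 do not use the diameters of the clusters. With the stated partitions, $S\le3\cdot2^L$. The sum of $2^L=\lambda2^{a+k}$ over the stages satisfying the first inequality in (6) is at most $8\lambda\sum_{i\ne i^*}1/\Delta_i$. This bounds the regret on $\mathcal E$.

Each forest has one root, so at most one stage is used per index. On $\mathcal E$, the indices used are at most $\log(1/\Delta)$. Each message is charged at least $2^L/M$, so Lemma 1 allows $O(M\log\log M)$ expected messages per stage. By the count in §B.5, the event $\mathcal E^c$ adds $O(1)$ regret and $O(\log M)$ messages. ∎

## C PROOF OF THEOREM 2

### C.1 The network and the schedules

Let $g$ be the largest integer with $g^{63g}\le M$. Then $g=\Theta(\log M/\log\log M)$, and we may assume that $g$ is large in terms of $K$. For $s=1,\dots,g$, put

$$D=g^5,\qquad r_s=g^{13s},\qquad n_s=g^8r_s^2,\qquad V=r_g^4.$$

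For $D\ge4$ and $\gamma\ge3$, there is a $D$-regular graph of girth at least $\gamma$ with at most $D^\gamma$ vertices (Erdős and Sachs, 1963). Let $G$ be such a graph with $\gamma=2g+1$.

The network has a special agent, the *scout*, and $g$ regions. Region $s$ consists of $V/(gr_s)$ copies of $G$ with edges of length $r_s$. Each of its vertices is also joined to the scout by an edge of length $gr_s$. This uses at most $VD^{2g+1}\le M$ agents. Join any remaining agents to the scout by edges of length $gr_g$. Let $d$ be the shortest-path metric.

A message with an endpoint in region $s$ costs at least $r_s$. If it costs less than $gr_s$, it stays within one copy and costs $r_s$ times the graph distance.

We draw a random schedule. First the scout pulls $V$ times. Then, for each copy, we choose a uniform vertex $z$, its *center*, and schedule $g$ *blocks*. Each block is assigned to an independent uniform neighbor of $z$. A block in region $s$ consists of $n_s$ consecutive pulls. The slots of all blocks are disjoint and fixed in advance. Region $s$ has $V/r_s$ blocks, and $N\le r_g^6$.

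### C.2 A customized protocol

**Lemma 6.** *Every schedule in the support has $\mathrm{OPT}(\sigma)\le4KV$.*

*Proof.* The scout samples each arm at least $\lfloor V/K\rfloor$ times, at regret at most $V$. Let $\eta=g^{-9}/(2r_g)$. By Hoeffding's inequality, all its mean estimates are accurate to $\eta/2$, except with probability at most $e^{-r_g}$. The exceptional event contributes at most $1$ to the regret.

The scout *serves* region $s$ if some estimated gap satisfies

$$g^{-9}/2\le r_s\hat\Delta_i\le2g^3.$$

Since $4g^{12}<g^{13}$, each arm causes at most one region to be served. To serve a region, the scout sends its empirically best arm to each center there. The center relays it to the agents of its $g$ blocks. This costs at most $2V$ per region.

Agents in served regions pull the recommended arm. With accurate estimates, their regret is at most $n_s\eta\le r_s/g$ per block.

In each remaining block, the agent runs UCB1 afresh. Arm $i$ contributes at most $\min\{n_s\Delta_i,\ 8\ln(n_s)/\Delta_i+5\}$ to its expected regret (Auer et al., 2002a, proof of Theorem 1). With accurate estimates, every arm has $r_s\Delta_i\le g^{-9}$ or $r_s\Delta_i\ge g^3$. Since $\ln n_s=O(g\log g)$, its contribution is at most $r_s/g$ in both cases.

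All blocks together therefore have expected regret at most $KV$. The total cost is at most $V+1+2KV+KV\le4KV$. ∎

### C.3 Most blocks behave as if they were alone

Let $\Pi$ have ratio at most $g^2/(4K)$; for other protocols there is nothing to prove. By Lemma 6, on every instance and every schedule in the support,

$$\mathbb E[R+C]\le g^2V.\tag{7}$$

Call the shared string *tame* if no agent with an empty history would send a message before the last block ends. A schedule whose only pull comes after that time has $\mathrm{OPT}\le1$, and every message costs at least $r_1$. So the string is tame with probability at least $1-g^{-11}$.

Fix an instance and a block $\beta$, with agent $x$ and center $z$, in a copy $\Gamma$ in region $s$. Use one shared string and one table of rewards, indexed by slot and arm, for three runs:

- The *real run* uses the full schedule.
- The *past run* omits $\beta$ and all later blocks.
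- The *solo run* contains only $\beta$.

Observe the last two until the end of the slots of $\beta$. The solo run is *costly* if its messages cost at least $gr_s$, and *cheap* otherwise.

**Lemma 7.** *Outside an exceptional event, the following hold. If the solo run is costly, the real run spends at least $gr_s$ on messages during $\beta$. If the solo run is cheap, $x$ pulls the same arms during $\beta$ in both runs. On every instance, the probability of the exceptional event, averaged over the blocks of a region, is at most $4/g$.*

*Proof.* An agent is *touched* once it has been active or has received a message. For a neighbor $y$ of $z$, let the *branch* $\mathcal B(y)$ consist of the vertices of $\Gamma$ reachable from $y$ by a path that has fewer than $g$ edges and avoids $z$. The girth of $G$ makes the branches pairwise disjoint.

Let $\tau$ be the first round in which the cumulative cost of the solo run reaches $gr_s$, with $\tau=\infty$ if the run is cheap. We exclude four events.

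1. *The string is not tame.* This has probability at most $g^{-11}$.

2. *The string is tame, and before $\tau$ the solo run touches an agent outside $\mathcal B(x)$.* With a tame string, every sender has already been touched. Choose a fixed shortest path for each solo message before $\tau$. Together with $x$, these paths form a connected subgraph of $\Gamma$ with fewer than $g$ edges. The subgraph lies in $\mathcal B(x)$ unless it contains $z$. It is determined by $x$, the string and the reward table. Given these, $z$ is uniform among the $D$ neighbors of $x$. The probability is therefore at most $g/D=g^{-4}$.

3. *The branch of $x$ is among the first $g^4$ branches touched by the past run.* Here untouched branches come last, and ties are broken in a fixed order. Given $z$, the past run is independent of $x$. The probability is $g^4/D=1/g$.

4. *The real run touches at least $g^4$ agents of $\Gamma$.* At most $g$ agents of $\Gamma$ are ever active. So the messages received in $\Gamma$ then cost at least $g^4r_s/2$. By (7), this event has probability at most $2/g$ on average over the $V/(gr_s)$ copies in the region.

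These bounds sum to at most $4/g$. Suppose that none of the events occurs. Let $\tau'$ be the first moment at which the past run touches $\mathcal B(x)$, with $\tau'=\infty$ if it never does.

Before $\min\{\tau,\tau'\}$, the solo and past runs touch disjoint sets of agents. Untouched agents are silent. By induction over activations and rounds, each agent's real history equals its history in whichever of the two runs has touched it, and is empty if neither has. Messages in a round depend only on earlier histories. Hence, up to and including $\min\{\tau,\tau'\}$, the real run sends exactly the messages of the two other runs.

If $\tau'$ were finite and at most $\tau$, the real run would touch $\mathcal B(x)$ and every branch ranked before it. These are more than $g^4$ branches, so event 4 would occur. Therefore either $\tau<\tau'$, or both are infinite. These two cases give the two assertions. ∎

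### C.4 Every region must communicate

Let $\mu_0$ give every arm mean $1/2$. Let $e_s$ be the probability under $\mu_0$ that the solo run is costly, averaged over the blocks of region $s$.

Fix $s$ and put $\delta_s=1/(g^5r_s)$. For $i=1,2$, let $\mu_i$ raise the mean of arm $i$ by $\delta_s$. The solo run of a block in region $s$ uses only the rewards in its own $n_s$ slots. By Pinsker's inequality, its laws under $\mu_0$ and $\mu_i$ differ in total variation by at most $\delta_s\sqrt{2n_s}\le2/g$.

Let $F_i$ be the fraction of the solo pulls that avoid arm $i$, so that $F_1+F_2\ge1$. Let $b_i$ be the probability under $\mu_i$ of the exceptional event in Lemma 7. The expected regret of the block in the real run under $\mu_i$ is at least

$$n_s\delta_s\Big(\mathbb E_{\mu_0}\big[F_i\,\mathbf 1\{\text{cheap}\}\big]-\frac2g-b_i\Big).$$

We have $n_s\delta_s=g^3r_s$. Sum over the $V/r_s$ blocks and average over $i\in\{1,2\}$. By (7) and Lemma 7,

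$$g^2V\ge g^3V\Big(\frac{1-e_s}2-\frac6g\Big),\qquad\text{so}\qquad e_s\ge1-\frac{14}g.$$

This holds for every region, and every $e_s$ refers to the same instance $\mu_0$. Blocks occupy disjoint slots, so their message costs add. Lemma 7 under $\mu_0$ gives

$$\mathbb E_{\mu_0}C\ge\sum_{s=1}^g\frac V{r_s}\cdot gr_s\Big(e_s-\frac4g\Big)\ge g^2V\Big(1-\frac{18}g\Big)\ge\frac{g^2V}2.$$

Some schedule in the support thus has $J(\Pi,\sigma)\ge g^2V/2$, while $\mathrm{OPT}(\sigma)\le4KV$ by Lemma 6. The ratio of $\Pi$ is at least

$$\frac{g^2}{8K}=\Omega\Big(\frac1K\Big(\frac{\log M}{\log\log M}\Big)^2\Big).$$

This proves Theorem 2. Together with Theorem 1(a), it gives Corollary 2. ∎
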